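# Markov Network Correlated Equilibria of Polymatrix Games Are as Hard as Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a polymatrix game, the maximum entropy approximate correlated equilibrium is a Markov network on the graph of the game. We show that finding *any* approximate correlated equilibrium with this property is PPAD-hard under Turing reductions, even when the degree, the number of actions and the error are constants. The same holds for estimating the two-player statistics of any such equilibrium. Hence no learning rule reaches these equilibria in polynomial time, unless every problem in PPAD has a randomized polynomial-time algorithm.

## 1 Introduction

Correlated equilibrium [Aumann, 1974] has two attractions in games played on a graph [Kearns et al., 2001]. The first is computational. Simple learning rules approach the set of correlated equilibria quickly [Foster and Vohra, 1999, Hart and Mas-Colell, 2000], whereas finding a Nash equilibrium is PPAD-complete [Daskalakis et al., 2009]. The second is structural. As far as payoffs are concerned, a correlated equilibrium can be replaced by a Markov network whose factors involve the same groups of players as the payoff tables [Kakade et al., 2003]. Conditional independence in play can then be read off from the game.

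Ortiz, Schapire and Kakade [2006] wanted both at once. They asked whether natural learning rules lead to correlated equilibria that reflect the strategic structure of a graphical game. As a first step they showed that the maximum entropy equilibrium has this structure, and they gave convergent algorithms for it without bounding the running time.

Hardness of entropy maximization would not settle their question, since a learning rule may choose any structured equilibrium it likes. Nor can one design a game whose structured equilibria have local statistics that solve a hard problem. The representation theorem itself shows that the local statistics of *some* structured equilibrium are easy to compute.

We give a negative answer for *polymatrix games*, in which a player's payoff is a sum of two-player terms and the corresponding structure is a Markov network on the graph of the game. Finding any approximate correlated equilibrium of this form is polynomial-time equivalent to finding a Nash equilibrium.

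The proof offers the solver a choice between two hard tasks. Our game encodes a fixed-point problem and, separately, an instance of maximum cut. If the players who represent the fixed point have small variance, their mean actions solve the first problem. Otherwise, incentives force that variance to reappear as a covariance on every edge of a network of binary variables. An unrestricted equilibrium can produce these covariances with one shared coin. A Markov network has to produce them through interactions along the edges, and these interactions reveal the value of the maximum cut. Each structured equilibrium therefore either solves the fixed-point problem or answers an NP question of our choice. Polynomially many such answers also solve the fixed-point problem.

The result has limits. The reduction is adaptive, and the constants are very large. Also, for games with one unrestricted payoff table per player, Kakade et al. [2003] allow a factor on each entire neighborhood. Those networks form a larger family than polymatrix games require, and our proof does not cover that family.

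## 2 Preliminaries

A *polymatrix game* has one player for each vertex of an undirected graph $G$. Player $j$ has at most $m$ actions. Under the joint action $\boldsymbol a$, it receives

$$M_j(\boldsymbol a)=\sum_{k:\,jk\in G}M_{jk}(a_j,a_k)\in[0,1].$$

Write $\boldsymbol a[j:\alpha']$ for $\boldsymbol a$ with its $j$th entry replaced by $\alpha'$. A distribution $P$ on joint actions is an *$\epsilon$-correlated equilibrium ($\epsilon$-CE)* if, for every player $j$ and all actions $\alpha,\alpha'$ of $j$,

$$\mathbb E_P\Big[\mathbf 1[a_j=\alpha]\,\big(M_j(\boldsymbol a[j:\alpha'])-M_j(\boldsymbol a)\big)\Big]\le\epsilon. \tag{1}$$

A distribution is a *Markov network (MN)* on $G$ if

$$P(\boldsymbol a)=\frac1Z\prod_{K}\psi_K(\boldsymbol a_K),$$

where $K$ ranges over the cliques of $G$ and the *potentials* $\psi_K$ are nonnegative. For positive distributions, this holds exactly when each player's action is independent of the other actions given those of its neighbors. An *MN $\epsilon$-CE* is an $\epsilon$-CE that is an MN on $G$. To compute one means to output rational tables for its potentials. The normalizing constant $Z$ need not be computed.

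Every $\epsilon$-Nash equilibrium is an MN $\epsilon$-CE. So is the maximum entropy $\epsilon$-CE. Indeed, by Theorem 1 of Ortiz et al. [2006], for $\epsilon>0$ it is proportional to

$$\exp\Big(\sum_j\sum_{\alpha'\ne a_j}\lambda_{j,a_j,\alpha'}\big(M_j(\boldsymbol a)-M_j(\boldsymbol a[j:\alpha'])\big)\Big),$$

and in a polymatrix game the exponent is a sum over edges.

## 3 Related Work

Kakade et al. [2003] introduced Markov network representations of CE and computed them efficiently on trees. Ortiz et al. [2016] note that when payoffs are sums over small cliques, distributions on those cliques suffice. Kamisetty et al. [2011] study relaxations for general graphs. The algorithms of Papadimitriou and Roughgarden [2008] and Jiang and Leyton-Brown [2015] find a CE on any graph in polynomial time. Their outputs are mixtures of product distributions and need not satisfy any conditional independence relation.

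Optimizing welfare over CE is NP-hard in succinct games [Papadimitriou and Roughgarden, 2008]; see also Barman and Ligett [2015]. Closer to our result are PPAD-hardness theorems for variants of CE that always exist. These cover constrained equilibria [Bernasconi et al., 2025], information-value-free equilibria [Anagnostides and Zheng, 2026] and constant-expectation equilibria [Anagnostides et al., 2026]. Those notions change the conditions on payoffs or deviations. The Markov property leaves the attainable payoffs and edge marginals unchanged, up to closure. The Markov equilibria of stochastic games [Daskalakis et al., 2023] are a different notion, in which the Markov property refers to time.

Bresler et al. [2014] and Montanari [2015] show that fitting a graphical model to *prescribed* marginals is hard. This is the closest precedent for one half of our argument. In our problem the solver chooses the marginals, and it may always choose those of a product distribution.

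We use several known devices. Summing incentive constraints so that pairwise transfers cancel comes from zero-sum polymatrix games [Cai et al., 2016]. Bento and Montanari [2011] use many weak parallel paths to imitate one Ising edge. Enforcing consistency with an expander follows Papadimitriou and Yannakakis [1991], and our encoding of cuts is related to the bipartiteness ratio of Trevisan [2012].

## 4 Results

We state the results here and prove them in the following sections.

**Theorem 1.** *(MN $\epsilon$-CE Computation) There are constants $d$, $m$ and $\epsilon>0$ such that computing an MN $\epsilon$-CE of a polymatrix game with degree at most $d$ and at most $m$ actions per player is PPAD-hard under polynomial-time Turing reductions.*

Finding an $\epsilon$-Nash equilibrium is in PPAD. The problem in Theorem 1 therefore has a polynomial-time algorithm if and only if every problem in PPAD does.

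The hardness remains when the potentials are not requested.

**Theorem 2.** *(MN $\epsilon$-CE Statistics) For the same constants and games, the following task is PPAD-hard under polynomial-time Turing reductions. For every two players at distance at most three, output a distribution on their actions, so that all the outputs are within total variation distance $\epsilon$ of the marginals of a single MN $\epsilon$-CE.*

**Corollary 1.** *(MN $\epsilon$-CE Learning) Suppose a randomized polynomial-time algorithm, given such a game, generates a sequence of joint actions. Suppose that, with probability at least $2/3$, the empirical two-player marginals of the sequence are within total variation distance $\epsilon$ of those of some MN $\epsilon$-CE. Then every problem in PPAD has a randomized polynomial-time algorithm.*

With distance one in place of three, the task in Theorem 2 is easy, by the argument of Kakade et al. [2003]. Compute an $\epsilon/2$-CE by no-regret learning, and mix in the uniform distribution with weight $\epsilon/2$. The most entropic distribution with the resulting edge marginals is an MN. It is also an $\epsilon$-CE, because (1) depends only on edge marginals.

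## 5 Reducing Fixed Points to Markov Network Equilibria

### 5.1 Setup

The reduction has three ingredients. The first restates the hardness of the Pure-Circuit problem [Deligkas et al., 2022]. Appendix 7.1 defines that problem and gives the translation.

**Lemma 1.** *A Pure-Circuit instance can be converted in polynomial time into a map $F:\mathbb R^I\to[0,1]^I$ such that any $z$ with $\|z-F(z)\|_\infty\le1/20$ yields a solution. Each $F_i$ is a sum of at most two functions of single coordinates other than $z_i$. These functions come from a fixed finite list and are $5$-Lipschitz and piecewise linear with rational coefficients. Each coordinate affects at most two of the $F_i$.*

The second is the inapproximability of maximum cut [Berman and Karpinski, 1999]. For a graph $\Gamma$ on $[n]=\{1,\dots,n\}$, let $\mathrm{opt}(\Gamma)$ be the least number of edges left uncut by a bipartition. There is a constant $\gamma>0$ with the following property. Any NP question can be converted in polynomial time into a graph $\Gamma$ of maximum degree three, so that any estimate of $\mathrm{opt}(\Gamma)$ with error at most $\gamma n$ answers the question.

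The third is an expander. For every $n$ one can construct in polynomial time a loopless multigraph $X$ on $[n]$, with degree bounded by an absolute constant, in which at least $6\min(|B|,n-|B|)$ edges leave each set $B$. It suffices to repeat the edges of the graphs in Lemma 2.1 of Dinur [2007]. For every $f:[n]\to\mathbb R$ with average $\bar f$,

$$\sum_u|f(u)-\bar f|\le\sum_{uv\in X}|f(u)-f(v)|. \tag{2}$$

To see this, apply expansion to the level sets of $f$. This bounds the total deviation from a median by one sixth of the right side. Passing from the median to the mean costs a factor of at most two.

Throughout, $1/\eta$ is a sufficiently large constant integer. The notation $O(\cdot)$ hides absolute constants that *do not depend on $\eta$*. The other parameters are

$$D=\eta^{-13},\quad \xi=\eta^{10},\quad \tau=\xi^3,\quad \kappa=\tau^{-2},\quad L=\frac{26\kappa}{\eta^2},\quad \phi=\frac{\tau}{DL},\quad S=\frac1{\phi\tau}.$$

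### 5.2 The Game

We build a game from $F$ and $\Gamma$. Call the elements of $[n]$ *sites*, and call two sites *adjacent* if they are joined in $\Gamma$ or in $X$.

**The spin graph.** We first define a graph $H$ whose vertices, called *spins*, take values in $\{-1,1\}$. Each site $u$ has four *core spins* $y_u,y_u',p_u,p_u'$ and two *meter spins* $q_u,q_u'$. The graph contains the *pair edges* $y_uy_u'$ and $p_up_u'$ and the *meter edge* $q_uq_u'$.

Next, define a multiset of *links* between core spins:

1. $y_uy_v'$ and $y_u'y_v$, for each $uv\in\Gamma$;
2. six copies each of $y_up_u$, $y_up_u'$, $y_u'p_u$ and $y_u'p_u'$, for each site $u$;
3. $p_up_v$ and $p_u'p_v'$, for each $uv\in X$.

Links are not edges of $H$. Instead, for each link, $H$ contains $D$ paths of length three between its ends, each with two new *inner spins*. We assign the link, with all these inner spins and edges, to the site of one of its ends. Each site meets $O(1)$ links.

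For an assignment $s$ to the core spins, let $\mathrm{cost}(s)$ be the number of links whose ends have different values.

**Players.** There is one *block* of players for each coordinate $i\in I$. A block contains a copy of $H$. At each site $u$ it also contains two *dials* $T_u,T_u'$ and a *relay* $R_u$, with edges

$$T_u'T_u,\qquad T_uR_u,\qquad R_uy_u,\qquad R_uq_u.$$

A block has $O(Dn)$ players. We write $T_{iu}$ when the block must be named. The only edges between blocks join $T_{iu}$ to $T_{i'u}$ when $F_i$ depends on $z_{i'}$. This completes the graph $G$.

**Actions.** An action of player $j$ consists of a *signal* $x_j$ and a *bet*. The possible signals are

- $\{-1,1\}$ for a spin;
- $\{-L,0,L\}$ for a relay;
- $\{-1,-1+2/L,\dots,1\}$ for a dial.

We often use a player's name for its signal. A bet is either *pass* or an ordered pair $(k,l)$ of distinct neighbors of $j$ in its own block. Let $g_j=x_k-x_l$ if $j$ bets on $(k,l)$, and $g_j=0$ if $j$ passes. Thus $g_j=\sum_k b_{jk}x_k$, where the coefficients $b_{jk}\in\{-1,0,1\}$ are determined by the bet of $j$.

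**Payoffs.** Before normalization, player $j$ receives

$$U_j=g_j-\phi\,\mathbf 1[j\text{ does not pass}]-S\,x_j\sum_k b_{kj}-C_j. \tag{3}$$

In block $i$, put $F_{iu}=F_i\big((T_{i'u}/\eta)_{i'\in I}\big)$. The last term of (3) is

$$C_j=\begin{cases}0&\text{for a spin},\\ \kappa\,\mathbf 1[R_u\ne0]&\text{for }R_u,\\ \kappa(T_u-T_u')^2&\text{for }T_u',\\ \kappa(T_u-T_u')^2+T_u^2-2\eta\,T_uF_{iu}&\text{for }T_u.\end{cases}$$

In words, a player may pay a small fee to bet that one neighbor's signal exceeds another's. Those two neighbors are then charged $S$ times the gross winnings between them.

Because $F_i$ is a sum of functions of single coordinates, this is a polymatrix game on $G$. Its degree $d$ and number of actions $m$ are bounded in terms of $\eta$ alone. There is likewise a constant $\Lambda$ with $|U_j|\le\Lambda/2$, and we set $M_j=U_j/\Lambda+1/2$.

Finally, choose a constant $\epsilon\in(0,\xi]$ so small that $\epsilon_0=3\epsilon\Lambda$ satisfies

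$$(\text{number of players in a block})\cdot m(L+S)\,\epsilon_0\le\eta^2n/2. \tag{4}$$

### 5.3 Correctness

Fix a distribution $P$ and a block. Define

$$\mu=\frac1n\sum_u\mathbb E\,T_u,\qquad \nu=\frac1n\sum_u\mathbb E\,T_u^2,\qquad c=\nu-\mu^2.$$

Thus $c$ is the variance of the dial at a random site. We add the subscript $i$ to these quantities when needed.

In a given joint action, a site is *quiet* if its relay has signal $0$ and all its players pass. A site is *accurate* under $P$ if it is quiet with probability at least $1-\xi$ and every edge $jk$ of $H$ belonging to it satisfies

$$|\mathbb Ex_j-\mu|\le\xi,\qquad|\mathbb Ex_k-\mu|\le\xi,\qquad|\mathbb Ex_jx_k-\nu|\le\xi.$$

The first step uses only incentives. Its proof is in Appendix 7.2.

**Theorem 3.** *In every $3\epsilon$-CE and every block $i$, all but at most $\xi n$ sites are accurate, and*

$$\nu_i\le2\eta^2,\qquad\Big|\frac{\mu_i}\eta-\frac1n\sum_u\mathbb EF_{iu}\Big|\le\eta.$$

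The next two steps use the Markov property. Their proofs are in Appendices 7.3–7.5.

**Theorem 4.** *Let $P$ be an MN $3\epsilon$-CE with positive potentials. In every block with $c\ge\eta^4$, the core spins $s$ satisfy*

$$\mathbb E\,\mathrm{cost}(s)=6n+\mathrm{opt}(\Gamma)+O(\eta n).$$

**Theorem 5.** *Given positive rational potentials of an MN $3\epsilon$-CE, one can compute in polynomial time estimates of $\mu$, $\nu$ and $\mathbb E\,\mathrm{cost}(s)$ for every block. The first two have error $O(\xi)$. The third has error $O(\eta n)$ whenever $c\ge\eta^4$.*

We now deduce Theorems 1 and 2.

**Positive potentials.** Given an MN $\epsilon$-CE, add a small $\rho>0$ to every entry of every potential, so that the distribution moves by at most $\epsilon$ in total variation. The result is a $3\epsilon$-CE with positive potentials.

For rational tables this takes polynomial time. Scale the entries to integers bounded by $W$, so that $Z\ge1$. With $r$ potentials, $N$ players and $\rho\le1$, the total weight increases by at most $\rho\,r(2W)^rm^N$. A number $\rho$ of polynomial bit length therefore suffices.

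**One call.** Either task now supplies the estimates listed in Theorem 5. For the task in Theorem 1, we apply Theorem 5. For the task in Theorem 2, we read them from the marginals, since $\epsilon\le\xi$ and the ends of a link are at distance at most three. Let $\hat\mu_i,\hat\nu_i$ be the estimates, and put $\hat c_i=\hat\nu_i-\hat\mu_i^2=c_i+O(\xi)$.

Suppose $\hat c_i\le2\eta^4$ for every $i$, so that $c_i\le3\eta^4$. With $z_i=\mu_i/\eta$, the Cauchy–Schwarz inequality gives

$$\frac1n\sum_u\mathbb E\,|T_{iu}/\eta-z_i|\le\sqrt{c_i}/\eta\le2\eta.$$

Theorem 3 and the Lipschitz bound then give $\|z-F(z)\|_\infty\le21\eta$. Hence $\hat z=\hat\mu/\eta$ satisfies $\|\hat z-F(\hat z)\|_\infty\le1/20$.

Otherwise some block has $\hat c_i>2\eta^4$, and therefore $c_i\ge\eta^4$. Subtract $6n$ from its estimated cost. By Theorem 4, this estimates $\mathrm{opt}(\Gamma)$ with error $O(\eta n)$, which is at most $\gamma n$.

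So one call either solves the Pure-Circuit instance or answers the NP question encoded by $\Gamma$, and we know which has happened.

**The full reduction.** A Pure-Circuit instance always has a solution, which is a string of polynomial length that can be checked efficiently. Whether a given prefix extends to a solution is thus an NP question. We build a solution one bit at a time, making one call for each question and using the same $F$ in every call. Either some call solves the instance directly, or all the questions are answered and the prefix search solves it. This proves Theorems 1 and 2. ∎

## 6 An Interpretation for Learning

To prove Corollary 1, replace each call above by several independent runs of the assumed algorithm, and process the empirical marginals of each run. If some run yields a vector $\hat z$ with $\|\hat z-F(\hat z)\|_\infty\le1/20$, which we can check, stop. Otherwise take the median of the estimates of $\mathrm{opt}(\Gamma)$ obtained. In this case every successful run has supplied a correct estimate. With logarithmically many repetitions, the successful runs are a majority in every call with high probability. ∎

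The corollary allows a centralized rule that knows all the payoffs, and the equilibrium reached may depend on the run. Only two-player frequencies have to be close, which logarithmically many samples from the equilibrium would achieve. It therefore also covers any efficient procedure for sampling an MN $\epsilon$-CE, including one based on a Gibbs sampler.

It is useful to compare this with what no-regret learning does produce. Run with expected payoffs, it yields an $\epsilon$-CE that is a mixture of product distributions, one for each round. The number of rounds depends only on $m$ and $\epsilon$. This equilibrium becomes a Markov network once the round number is added as a hidden variable adjacent to every player. For the games in Theorem 1, allowing one hidden variable with a constant number of values thus takes the problem from PPAD-hard to polynomial time.

## 7 Appendix

### 7.1 Proof of Lemma 1

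A Pure-Circuit instance consists of nodes and gates, and it may contain cycles. The nodes of each gate are distinct. Every node is an output of exactly one gate and an input of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

- A NOT gate whose input is a bit outputs the opposite bit.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is a bit. If the input is a bit, both outputs equal it.

A solution always exists, and finding one is PPAD-complete [Deligkas et al., 2022, Corollary 2.3].

Let $\langle t\rangle=\min(1,\max(0,t))$. Take one coordinate for each node, and define $F$ gate by gate.

- For NOT with input $u$ and output $v$, let $F_v=\langle2-5z_u\rangle$.
- For NOR with inputs $u,v$ and output $w$, add a coordinate $o$. Let $F_o=(\langle z_u\rangle+\langle z_v\rangle)/2$ and $F_w=\langle2-5z_o\rangle$.
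- For PURIFY with input $u$ and outputs $v,w$, let $F_v=\langle5z_u-1\rangle$ and $F_w=\langle5z_u-3\rangle$.

Suppose $\|z-F(z)\|_\infty\le1/20$. Read values at most $1/20$ as $0$, values at least $19/20$ as $1$, and all others as $\bot$.

The NOT rule is immediate. For NOR, two zero inputs give $z_o\le1/10$ and $F_w=1$, while an input equal to one gives $z_o\ge17/40$ and $F_w=0$. A PURIFY gate copies bits. It also always has $F_v=1$ or $F_w=0$, since $z_u\ge2/5$ or $z_u\le3/5$. ∎

### 7.2 Proof of Theorem 3

Fix a block $i$. Sums over $j$ range over its players. For the payoffs $U_j$, inequality (1) holds with error $\epsilon_0$. Put $W_j=\mathbb Eg_j+m\epsilon_0$. We proceed through a list of claims.

- *For each player $j$ and any two neighbors $k,l$ of $j$ in the block,*

$$\phi\Pr[j\text{ does not pass}]\le W_j, \tag{5}$$

$$|\mathbb Ex_k-\mathbb Ex_l|\le L(W_j+\phi),\qquad|\mathbb Ex_jx_k-\mathbb Ex_jx_l|\le L(W_j+\phi). \tag{6}$$

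  Pf. Changing the bet of $j$ while keeping its signal affects only the first two terms of (3). Let $\mathbf 1_\alpha$ indicate that $j$ plays the action $\alpha$. If $\alpha$ does not pass, the deviation to passing gives $\mathbb E[\mathbf 1_\alpha g_j]\ge\phi\Pr[\alpha]-\epsilon_0$. Summing over such $\alpha$ proves (5).

  For any $\alpha$ and $k\ne l$, the deviations to the bets $(k,l)$ and $(l,k)$ give

$$|\mathbb E[\mathbf 1_\alpha(x_k-x_l)]|\le\mathbb E[\mathbf 1_\alpha g_j]+\phi\Pr[\alpha]+\epsilon_0.$$

  The right sides sum to at most $W_j+\phi$. Since $\alpha$ determines $x_j$ and $|x_j|\le L$, (6) follows.

- *The following inequality holds, and every term on its left side is nonnegative:*

$$\sum_u\Big(\mathbb ET_u^2+2\kappa\,\mathbb E(T_u-T_u')^2+\kappa\Pr[R_u\ne0]\Big)+S\sum_jW_j+2\Big|\sum_u\mathbb E(T_u-\eta F_{iu})\Big|\le2\eta^2n. \tag{7}$$

  Pf. Nonnegativity of $W_j$ follows from (5). Define

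$$C=\sum_u\Big(T_u^2-2\eta T_uF_{iu}+\kappa(T_u-T_u')^2+\kappa\mathbf 1[R_u\ne0]\Big)+S\sum_jg_j.$$

  The quantity $F_{iu}$ does not depend on this block, and $g_j$ does not depend on $x_j$. Hence, when $j$ changes its signal and keeps its bet, $U_j$ rises by exactly the amount that $C$ falls.

  Fix $\sigma\in\{-1,1\}$, and give weights to certain changes of signal. A spin moves to $\sigma$ with weight $1$. A relay moves to $\sigma L$ with weight $1/L$ and to $0$ with weight $1-1/L$. A dial at $x$ moves to $x+2\sigma/L$ with weight $L(1-\sigma x)/2$, which is zero when $x=\sigma$.

  For a function $f$ of the joint action, let $\mathcal Lf$ be the weighted sum of the changes in $f$ under all these unilateral moves in the block. The weights leaving any one action sum to at most $L$. Adding the corresponding instances of (1) therefore gives

$$\mathbb E\,\mathcal LC\ge-\sum_j mL\epsilon_0. \tag{8}$$

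  Every signal satisfies $\mathcal Lx_j=\sigma-x_j$. A dial also satisfies $\mathcal Lx^2=2x(\sigma-x)+2(1-\sigma x)/L$. It follows that

$$\begin{aligned}
\mathcal Lg_j&=-g_j,\\
\mathcal L\mathbf 1[R_u\ne0]&=1/L-\mathbf 1[R_u\ne0],\\
\mathcal L(T_u-T_u')^2&\le-2(T_u-T_u')^2+8/L,\\
\mathcal L(T_u^2-2\eta T_uF_{iu})&\le2(\sigma-T_u)(T_u-\eta F_{iu})+4/L\\
&\le2\sigma(T_u-\eta F_{iu})-T_u^2+\eta^2+4/L.
\end{aligned}$$

  The last step uses $2\eta T_uF_{iu}\le T_u^2+\eta^2$.

  Substitute these bounds into (8), and write $\mathbb Eg_j=W_j-m\epsilon_0$. The terms containing $1/L$ total $(9\kappa+4)n/L\le\eta^2n/2$. By (4), the terms containing $\epsilon_0$ total at most $\eta^2n/2$. Choosing $\sigma$ opposite in sign to $\sum_u\mathbb E(T_u-\eta F_{iu})$ gives (7).

- *The two inequalities of Theorem 3 hold.* They follow directly from (7).

- *Let $e_j=L(W_j+\phi)$, increased by $(\mathbb E(T_u-T_u')^2)^{1/2}$ when $j=T_u$. Then*

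$$\sum_je_j=O(\tau n),\qquad\sum_u\Pr[u\text{ is not quiet}]=O(\tau n).$$

  Pf. By (7), $\sum_jW_j\le n/S$. We have $L/S\le\tau$, and $\sum_jL\phi=O(DnL\phi)=O(\tau n)$. By (7) and Cauchy–Schwarz, the added square roots sum to at most $n/\sqrt\kappa=\tau n$. This proves the first bound.

  By (5), the expected number of players who do not pass is at most $n/(S\phi)=\tau n$. By (7), the expected number of nonzero relays is at most $n/\kappa$. This proves the second bound.

- *Let $\delta_u$ be the sum of $e_j$ over the players within distance $15$ of $T_u$ in the block. Then $\sum_u\delta_u=O(\tau n)$, and every edge $jk$ between such players satisfies*

$$\mathbb Ex_j=\mathbb ET_u+O(\delta_u),\qquad\mathbb Ex_jx_k=\mathbb ET_u^2+O(\delta_u). \tag{9}$$

  Pf. An edge of the block joins players at equal or adjacent sites. Each player therefore contributes to $O(1)$ of the sums $\delta_u$, which gives the first assertion.

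  Since $|T_u|\le1$, both $|\mathbb ET_u'-\mathbb ET_u|$ and $|\mathbb ET_uT_u'-\mathbb ET_u^2|$ are at most $e_{T_u}$. Take a walk of length $O(1)$ that begins $T_u',T_u$, stays within distance $15$ of $T_u$, and ends with the edge $jk$. Apply (6) at each interior vertex. It compares the products on consecutive edges, and the means of vertices two steps apart. Adding the errors gives (9).

- *All but at most $\xi n$ sites are accurate.*

  Pf. For $uv\in X$, the route through $R_u,y_u,p_u,p_v,y_v,R_v$ puts $T_v$ within distance $13$ of $T_u$. Apply (9) to the edge $T_vT_v'$, and use $e_{T_v}\le\delta_u$. This gives

$$|\mathbb ET_u-\mathbb ET_v|+|\mathbb ET_u^2-\mathbb ET_v^2|=O(\delta_u).$$

  By (2),

$$\sum_u\big(|\mathbb ET_u-\mu|+|\mathbb ET_u^2-\nu|\big)=O(\tau n).$$

  Equation (9) also applies to every edge of $H$ belonging to $u$. So if we take the largest error in the definition of accuracy at each site, including the probability of not being quiet, these errors sum to $O(\tau n)$. The number of sites where this error exceeds $\xi$ is $O(\tau n/\xi)=O(\xi^2n)\le\xi n$. ∎

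### 7.3 The Resting Model

In the remaining sections, $P$ is an MN $3\epsilon$-CE with positive potentials, and we fix one block. By Theorem 3, $\nu\le2\eta^2$ and $|\mu|\le2\eta$.

No triangle of $G$ contains a spin. A potential involving a spin therefore belongs to that spin alone, to an edge of $H$, or to an edge between a spin and a relay.

Let the *environment* $\omega$ consist of the whole joint action except the signals of this block's spins. In particular, $\omega$ includes all bets and determines which sites are quiet. Given $\omega$, the signals of the spins form a pairwise Markov network on $H$.

The *resting model* is the network obtained by setting every bet to pass and every relay signal to zero. Its potentials can be read from those of $P$. Given $\omega$, a potential involving a spin agrees with its resting version whenever all its players lie at quiet sites.

Consider one path of a link, and write its signals as $x_0,x_1,x_2,x_3$. In the resting model, the law of the inner spins given the ends has the form

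$$\pi(x_1,x_2\mid x_0,x_3)=\frac{\exp(J_1x_0x_1+J_2x_1x_2+J_3x_2x_3+h_1x_1+h_2x_2)}{Z(x_0,x_3)}.$$

Let $J$ be the coefficient of $x_0x_3$ in the multilinear expansion of $\ln Z(x_0,x_3)$. Also expand

$$\mathbb E_\pi[x_0x_1\mid x_0,x_3]=f_0+f_1x_0+f_2x_3+f_3x_0x_3.$$

All four coefficients lie in $[-1,1]$.

**Lemma 2.** *Suppose $c\ge\eta^4$ and both ends of the link lie at accurate sites. Then*

$$J=c^3(1+O(\eta)),\qquad f_3=c^2(1+O(\eta)),$$

$$\nu=f_0+(f_1+f_2)\mu+f_3\,\mathbb E_P[x_0x_3]+O(\xi). \tag{10}$$

Let $Q$ be the distribution that draws $(x_0,x_3)$ from $P$ and then $(x_1,x_2)$ from $\pi$. We prove the lemma in five steps.

- *Under $Q$, all four means are $\mu+O(\xi)$, and all three edge products have expectation $\nu+O(\xi)$.*

  Pf. The sites of the two ends are both quiet with probability at least $1-2\xi$. Given such an environment and the ends, $P$ draws the inner spins from $\pi$. Hence $Q$ is within total variation distance $2\xi$ of the marginal of $P$, and the claim follows from accuracy.

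  This proves (10). It also shows that each edge of the path has covariance $c+O(\xi)=c(1+O(\eta))$ under $Q$.

- *The vector $\theta=(J_1,J_2,J_3,h_1,h_2)$ has norm $O(\eta)$.*

  Pf. Keep the law of $(x_0,x_3)$ fixed, and regard $A=\mathbb E\ln Z(x_0,x_3)$ as a function of the five parameters. It is convex, and $\nabla A(0)=0$. The gradient $\nabla A(\theta)$ is the expectation under $Q$ of $(x_0x_1,x_1x_2,x_2x_3,x_1,x_2)$, which is $O(\eta)$.

  The Hessian at zero has ones on its diagonal. Its only other nonzero entries are $\mathbb Ex_0$ and $\mathbb Ex_3$, which are $O(\eta)$. The third derivatives are bounded by an absolute constant. So all eigenvalues of the Hessian are at least $1/2$ on a ball of some absolute radius $r_0$ around zero. By convexity along the segment from $0$ to $\theta$,

$$\|\nabla A(\theta)\|\ge\tfrac12\min(\|\theta\|,r_0).$$

  For small $\eta$, this forces $\|\theta\|=O(\eta)$.

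- *Each of $J_1,J_2,J_3$ equals $c(1+O(\eta))$.*

  Pf. Write

$$\mathbb E_Q[x_1\mid x_0,x_2]=\tanh(h_1+J_1x_0+J_2x_2)=t_0+t_1x_0+t_2x_2+t_3x_0x_2.$$

  The argument of $\tanh$ is $O(\eta)$. The mean value theorem gives $t_1=J_1(1+O(\eta))$, $t_2=J_2(1+O(\eta))$ and $t_3=O(|J_1J_2|)$.

  The variances of $x_0$ and $x_2$ are $1+O(\eta)$. Their covariance is $O(\eta)$, because $\pi$ is within $O(\eta)$ of uniform. Therefore

$$\mathrm{Cov}(x_0,x_1)=J_1+O(\eta)(|J_1|+|J_2|),$$

$$\mathrm{Cov}(x_1,x_2)=J_2+O(\eta)(|J_1|+|J_2|).$$

  Both left sides are $c(1+O(\eta))$. This first gives $|J_1|+|J_2|\le3c$, and then the claim for $J_1$ and $J_2$. The argument for $J_3$ is symmetric.

- *$J=c^3(1+O(\eta))$.*

  Pf. The $2\times2$ matrix $Z$ is a product of the three matrices $(e^{J_kxx'})_{x,x'}$ and two diagonal matrices of determinant one. Hence

$$\det Z=\prod_{k=1}^3 2\sinh(2J_k)=64c^3(1+O(\eta)).$$

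  Every entry of $Z$ is $4(1+O(\eta))$, so

$$e^{4J}=\frac{Z(1,1)Z(-1,-1)}{Z(1,-1)Z(-1,1)}=1+4c^3(1+O(\eta)).$$

- *$f_3=c^2(1+O(\eta))$.*

  Pf. The number $f_3$ is the coefficient of $x_3$ in $\mathbb E_\pi[x_1\mid x_0,x_3]$. Summing out $x_2$ shows that this conditional expectation equals

$$\tanh\Big(h_1+J_1x_0+\operatorname{artanh}\big(\tanh J_2\,\tanh(h_2+J_3x_3)\big)\Big).$$

  Its derivative with respect to $x_3\in[-1,1]$ is everywhere $J_2J_3(1+O(\eta))$. The coefficient $f_3$ is an average of this derivative. ∎

### 7.4 Proof of Theorem 4

Write $\mathrm{opt}=\mathrm{opt}(\Gamma)$, and note that $\mathrm{opt}\le3n/2$. Let $\beta=Dc^3$, so that $\beta\ge1/\eta$.

- *For a core assignment $s$, let $A=\{u:y_u\ne y_u'\}$ and $B=\{u:p_u\ne p_u'\}$. Then*

$$\mathrm{cost}(s)\ge6(|A|+|B|)+2\,\mathrm{opt}\,|B|/n. \tag{11}$$

  Pf. At each site in $A\cup B$, exactly twelve links of the second kind disagree. These links therefore contribute at least $6(|A|+|B|)+6\big||A|-|B|\big|$.

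  Each edge of $X$ leaving $B$ gives a disagreeing link of the third kind. These contribute at least $6\min(|B|,n-|B|)$.

  The bipartition given by the $y_u$ leaves at least $\mathrm{opt}-3(n-|A|)$ edges of $\Gamma$ uncut inside $A$. Both links of each such edge disagree, so the first kind contributes at least $2\,\mathrm{opt}-6(n-|A|)$.

  If $|B|\le n/2$, the second and third kinds give (11), since $6\ge2\,\mathrm{opt}/n$. Otherwise the three bounds sum to at least $6(|A|+|B|)+2\,\mathrm{opt}$.

- *$\mathbb E\,\mathrm{cost}(s)\ge6n+\mathrm{opt}-O(\eta n)$.*

  Pf. At an accurate site, the law of each pair edge is within $O(\eta)$ of uniform on $\{-1,1\}^2$. Hence $\mathbb E|A|$ and $\mathbb E|B|$ are both $n/2+O(\eta n)$. Take expectations in (11).

- *There is a random core assignment $s^*$ under which every pair edge is uniform and $\mathbb E\,\mathrm{cost}(s^*)=6n+\mathrm{opt}$.*

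  Pf. With probability $1/2$, set all core spins to $1$, at cost zero. Otherwise let $y$ be an optimal bipartition, and set $y'=-y$, $p=1$ and $p'=-1$, at cost $12n+2\,\mathrm{opt}$. In either case, multiply all the spins by one uniform random sign.

For the upper bound we compare $P$ with $s^*$. Call a site *good* if it and all adjacent sites are accurate. Given $\omega$, call a good site *free* if it and all adjacent sites are quiet. A good site is free with probability $1-O(\xi)$, and the expected number of sites that are not free is $O(\xi n)$.

Sum out the inner and meter spins in the resting model. Up to a constant, the logarithm of the weight of a core assignment is

$$\sum_{\text{pair edges }e}\Psi_e(s_e)+\sum_{\text{links }\ell=jk}J_\ell\,s_js_k. \tag{12}$$

Here $J_\ell$ is the sum of the coefficients $J$ of the $D$ paths of $\ell$. Every single-spin term, including those produced by the paths, has been absorbed into the function $\Psi_e$ of that spin's pair edge. We normalize each $\Psi_e$ to have average zero on $\{-1,1\}^2$. By Lemma 2, every link that meets a good site has

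$$J_\ell=\beta(1+O(\eta)).$$

Let $\Phi_\omega(s)$ consist of the terms of (12) that involve a free site. All potentials contributing to these terms have their resting values. Thus, given $\omega$ and the core spins of the other sites, the core spins of the free sites have law proportional to $\exp\Phi_\omega$ under $P$.

- *If $e$ is a pair edge of a good site $u$, then $\max|\Psi_e|=O(\beta)$ and*

$$\mathbb E\big[\mathbf 1[u\text{ is free}]\,\Psi_e(s_e)\big]=O(\eta\beta). \tag{13}$$

  Pf. Condition on an environment in which $u$ is free, and on all core spins outside $e$. Only $O(1)$ links meet $e$, so the conditional law of $s_e$ is proportional to $\exp(\Psi_e+O(\beta))$.

  Each of the four values $v$ of $s_e$ satisfies $\Pr[s_e=v,\ u\text{ is free}]\ge1/5$. Hence $v$ has probability at least $1/5$ under some conditioning of this kind. It follows that

$$\Psi_e(v)\ge\max\Psi_e-O(\beta)-\ln5.$$

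  Since $\Psi_e$ has average zero and $\beta\ge1$, we get $\max|\Psi_e|=O(\beta)$. Equation (13) follows because $s_e$ is within $O(\eta)$ of uniform and $u$ is free with probability $1-O(\xi)$.

- *$\mathbb E\,\mathrm{cost}(s)\le6n+\mathrm{opt}+O(\eta n)$.*

  Pf. Draw $s^*$ independently of the joint action. Let $\tilde s$ agree with $s^*$ at free sites and with $s$ elsewhere. Then

$$\mathbb E\,\mathrm{cost}(\tilde s)\le6n+\mathrm{opt}+O(\xi n).$$

  For a distribution proportional to $e^\Phi$, the expectation of $\Phi$ equals $\ln\sum e^\Phi$ minus the entropy. With at most $4n$ spins, it is therefore at least $\max\Phi-4n\ln2$. Apply this to the conditional law of the free core spins, and average over the conditioning. We obtain

$$\mathbb E\big[\Phi_\omega(\tilde s)-\Phi_\omega(s)\big]\le4n\ln2. \tag{14}$$

  The pair terms of $\Phi_\omega(\tilde s)$ have expectation zero, because $s^*$ is independent of $\omega$ and uniform on every pair edge. By (13), those of $\Phi_\omega(s)$ have total expectation $O(\eta\beta n)$.

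  The assignments $s$ and $\tilde s$ agree on links that meet no free site. So the link terms contribute

$$2\beta\big(\mathrm{cost}(s)-\mathrm{cost}(\tilde s)\big)+O(\eta\beta n)$$

  to $\Phi_\omega(\tilde s)-\Phi_\omega(s)$. Dividing (14) by $2\beta$ and using $1/\beta\le\eta$ proves the claim. ∎

### 7.5 Proof of Theorem 5

In the resting model, each meter edge is a connected component. We can therefore compute its law exactly by normalizing a table with four entries. This is also its law under $P$, conditioned on its site being quiet.

At an accurate site, the computed expectations of $q_u$ and $q_uq_u'$ are thus $\mu+O(\xi)$ and $\nu+O(\xi)$. Let $\hat\mu$ and $\hat\nu$ be the medians of these values over all sites. More than half the sites are accurate, so both medians have error $O(\xi)$.

For each link $\ell$, choose one of its paths and compute the rational numbers $f_0,\dots,f_3$ from the resting potentials. Put

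$$\hat r_\ell=\frac{\hat\nu-f_0-(f_1+f_2)\hat\mu}{f_3},$$

truncated to $[-1,1]$, and put $\hat r_\ell=0$ if $f_3=0$.

Suppose $c\ge\eta^4$. If both ends of $\ell$ lie at accurate sites, Lemma 2 gives

$$\big|\hat r_\ell-\mathbb E_P[x_0x_3]\big|=O(\xi/c^2)=O(\eta^2).$$

There are $O(\xi n)$ other links, and the error on each is at most two. The ends of a link disagree with probability $(1-\mathbb E_P[x_0x_3])/2$. Hence $\sum_\ell(1-\hat r_\ell)/2$ estimates $\mathbb E\,\mathrm{cost}(s)$ with error $O(\eta n)$. ∎
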